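\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}

\title{Identifying Directed Effects among Latent Attributes from One Covariate under Cross-Loadings, Confounding and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagnostic models for multidomain assessments are used to ask how one latent attribute affects another. Existing identifiability results first recover the latent profiles from a suitably structured test, and the direction of dependence is then either assumed or determined up to Markov equivalence. We show that the structural model can be recovered first. If binary attributes follow logistic structural equations, a single covariate with generic slopes identifies their number, their directed graph and all their effects on one another, from as little as one binary item. Feedback, interactions and a bounded unmeasured confounder of both attributes and items are allowed. Neither local independence nor an equation-specific instrument is required. It follows that the endogeneity-aware cognitive diagnostic model with arbitrary cross-loadings is generically identifiable exactly when no column of its $Q$-matrix is zero, provided that one four-category item measures an endogenous attribute. We also find the exact cost of leaving the joint error distribution unspecified. For pairwise nonparallel slope vectors, effects of order $r$ are identified in all such models if and only if every $r+2$ slope vectors are linearly independent. For main effects, three covariates therefore suffice for any number of attributes, and two do not.
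\end{abstract}

\section{Introduction}

Questionnaires that cover several clinical domains are often analyzed to learn how the domains influence one another. In Parkinson's disease, one would like to know whether autonomic dysfunction aggravates motor impairment. Neither condition is observed directly, and an association between the two groups of items has at least four explanations: an effect in the presumed direction, an effect in the opposite direction, an unmeasured common cause, and items that respond to both conditions. The endogeneity-aware cognitive diagnostic model (EACDM) of Huang, Ouyang and Kang (2026) regresses one block of binary attributes on a second block and on covariates. It keeps the first explanation and removes the others by assumption. Its authors name cross-domain loadings, residual dependence and reciprocal effects as problems that call for new identifying conditions.

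Identifiability theory for cognitive diagnostic models has drawn its information from the items. The standard conditions combine local independence with two identity submatrices of the $Q$-matrix, or with their generic counterparts (Allman et al., 2009; Xu, 2017; Culpepper, 2019; Gu and Xu, 2021). Dependence among attributes can lower the requirement to two items per attribute (Gu, 2025). Lee and Gu (2025) replace pure items by two triangular submatrices and recover an acyclic latent graph up to Markov equivalence; see also Zhang et al. (2026). Results that include covariates impose rank conditions on the item probabilities and afterwards invert the regression (Huang and Bandeen-Roche, 2004; Ouyang and Xu, 2022). Huang et al. (2026) follow this route, and with $K$ attributes in total their conditions need at least $2K+2$ items.

Methods that handle confounding or feedback draw instead on instruments. For observed binary outcomes, the usual requirement is a separate regressor for each equation (Tamer, 2003; Fox and Lazzati, 2017; Deng et al., 2026). For continuous latent variables, Ni (2026) identifies a confounded linear acyclic graph from sparse loadings and one single-target instrument per latent variable. Dolgikh and Potanin (2026) avoid exclusion restrictions in sequential probit models, using four common regressors for any number of equations. Their errors are Gaussian, and their outcomes are measured without error and do not enter one another's equations. Hausman et al. (1998) identify a single binary regression from a misclassified response. None of these results covers a system of latent binary attributes whose covariates, such as age, act on all equations at once.

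This paper treats that case. The main observation is that, in a logistic system, one covariate with incommensurate slopes reveals what would happen if each equation could be shifted separately. The shifts can then be used to hold all attributes but one fixed. The first step adapts Bohr's (1913) correspondence between Dirichlet series and power series in several variables. Related analytic and arithmetic arguments identify deterministic neural networks from their outputs (Sussmann, 1992; Fefferman, 1994; Vla\v{c}i\'c and B\"olcskei, 2022). The second step is identification at infinity (Chamberlain, 1986; Tamer, 2003), along directions that keep some indices fixed, as in Dolgikh and Potanin (2026).

We make three contributions. First, one covariate identifies a latent logistic system with feedback and bounded confounding under a nearly unrestricted measurement model. Second, the EACDM is identifiable without its block structure, under the weakest possible condition on the columns of $Q$. Third, when the error distribution is unknown, we give a necessary and sufficient condition on the covariate slopes. To our knowledge this characterization is new even for observed attributes.

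Section~\ref{sec:model} describes the model and states the identifiability results. Section~\ref{sec:bayes} gives their consequences for inference, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Model Setup}\label{sec:model}

\subsection{Measurement Model for Ordinal Responses}

A subject has a response pattern $Y$ in a finite set $\mathcal Y$, covariates $Z\in\R^d$ without an intercept, latent attributes $\alpha\in\{0,1\}^K$, and a further unobserved variable $W$ with values in an arbitrary measurable space. Given $\alpha=a$, $W=w$ and all other variables, $Y$ has probability vector $\mu_{a,w}\in\R^{\mathcal Y}$. No product form is assumed, so items may cross-load and may be locally dependent. Write $a^{k0}$ and $a^{k1}$ for $a$ with its $k$th coordinate set to $0$ and $1$, and put
\[
D_k\mu_{a,w}=\mu_{a^{k1},w}-\mu_{a^{k0},w}.
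\]

In the EACDM, $\alpha$ is the endogenous block, of size $K=K_1$, and $W\in\{0,1\}^{K_2}$ is the exogenous block. The items $Y_j\in\{0,\dots,M_j-1\}$ are conditionally independent, with
\begin{equation}\label{eq:probit}
P(Y_j\le m\mid\alpha=a,W=w)=\Phi\{m-\beta_{j0}-\delta_j^\top(a,w)\},\qquad m=0,\dots,M_j-2.
\end{equation}
The loading matrix $\Delta=(\delta_{jk})$ is nonnegative and $q_{jk}=1\{\delta_{jk}>0\}$. Unlike Huang et al. (2026), we do not require $Q$ to be block diagonal.

\subsection{Structural Model for the Latent Attributes}

The attributes obey the threshold equations
\begin{equation}\label{eq:sem}
\alpha_k=1\{\lambda_k^\top Z+h_k(\alpha)+\varepsilon_k>0\},\qquad k=1,\dots,K.
\end{equation}
The function $h_k(a)$ does not depend on $a_k$. Intercepts are absorbed into $\varepsilon_k$, so that $h_k(0)=0$. The pair $(\varepsilon,W)$ is independent of $Z$, and each $\varepsilon_k$ has a continuous distribution function. The slope matrix $\Lambda$ has rows $\lambda_k^\top$. The latent graph contains $l\to k$ when $h_k$ depends on $a_l$, and it may have cycles. A model has \emph{order} $r$ if every $h_k$ is a multilinear polynomial of degree at most $r$. Order one means main effects, $h_k(a)=\sum_{l\ne k}h_{kl}a_l$.

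With cycles, \eqref{eq:sem} can have several solutions or none. For $x\in\R^K$, let $R(x)$ be the table of the indicators $1\{x_k+h_k(a)>0\}$ over all $k$ and $a$. The set of solutions is determined by $R=R(\Lambda Z+\varepsilon)$. We let $\alpha$ be drawn from an unknown distribution $\kappa(\cdot\mid R,W)$, and require only that it select the solution when there is exactly one. The \emph{response function} is
\[
f(t)=\E\sum_a\kappa\{a\mid R(t+\varepsilon),W\}\,\mu_{a,W},\qquad t\in\R^K.
\]
It is the distribution of $Y$ that would result from setting the $K$ indices to $t$. The data reveal only $f(\Lambda z)$ for $z$ in the support of $Z$. When $d=1$, these are the values of $f$ along part of one line.

In the EACDM, $W$ has positive probabilities $\pi_w$, and the $\alpha_k$ are conditionally independent with
\begin{equation}\label{eq:logit}
\logit P(\alpha_k=1\mid W,Z)=b_k+\lambda_k^\top Z+\gamma_k^\top W.
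\end{equation}
This is \eqref{eq:sem} with $h_k=0$ and $\varepsilon_k=b_k+\gamma_k^\top W+e_k$, where the $e_k$ are independent logistic variables.

\subsection{Identifiability Conditions}

\begin{definition}
Two models are \emph{equivalent} if they give the same conditional distribution of $Y$ given $Z$. A \emph{relabeling} permutes the attributes and exchanges the values $0$ and $1$ of some of them, with the corresponding changes of signs and intercepts in \eqref{eq:sem}. Primes denote the components of the second model of a pair.
\end{definition}

We use one measurement condition and two alternative conditions on the errors.
\begin{enumerate}[leftmargin=1.5cm]
\item[(C1)] For each $k$ and $a$, there is a score $\xi\in\R^{\mathcal Y}$ with $\xi^\top D_k\mu_{a,w}>0$ for all $w$.
\item[(C2)] $\varepsilon=U+e$, where $U$ is a bounded function of $W$, and $e_1,\dots,e_K$ are standard logistic variables, independent of one another and of $W$.
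\item[(C2$'$)] The distribution of $\varepsilon$ is unrestricted, and $\mu_{a,w}=\mu_a$ does not depend on $w$.
\end{enumerate}
Condition (C1) says that every attribute moves some score. Under \eqref{eq:probit} it holds when each $\alpha_k$ loads on at least one item, so a single binary item can satisfy it. Under (C2$'$) it reduces to $\mu_{a^{k0}}\ne\mu_{a^{k1}}$. Under (C2), the confounder $W$ has unknown distribution and dimension, and it may act on every attribute and every item.

The first result needs one of the following conditions on the covariates.
\begin{enumerate}[leftmargin=1.5cm]
\item[(C3)] The support of $Z$ contains an open set, and $\sum_kn_k\lambda_k\ne0$ for every nonzero $n\in\Z^K$.
\item[(C3$'$)] We have $d=1$. In both models, each $U_k+h_k(a)$ takes at most $L$ values as $W$ and $a$ vary. The support of $Z$ has at least $(L+1)^{2K}$ points, and $\sum_kn_k\lambda_k\ne0$ for every nonzero $n\in\Z^K$ with $\max_k|n_k|\le(K+1)!\,L^{K+1}$.
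\end{enumerate}
The slope condition in (C3) holds for almost every $\Lambda$, already when $d=1$. Condition (C3$'$) excludes only finitely many hyperplanes and allows a covariate with finite support. The slopes of the second model are unrestricted in both cases.

\begin{theorem}[Identifiability from One Covariate]\label{thm:one}
Suppose that two equivalent models satisfy (C1) and (C2), that $K'\le K$, and that (C3) or (C3$'$) holds. Then $K'=K$ and, after a relabeling,
\[
\Lambda'=\Lambda,\qquad h_k'=h_k,\qquad \supp U_k'=\supp U_k\quad(k=1,\dots,K),\qquad f'=f\ \text{ on }\R^K.
\]
\end{theorem}

Thus $K$ is the smallest number of attributes compatible with the data. The directed graph itself is identified, including any reciprocal edges. So is the effect on $Y$ of shifting any one equation.

Some condition on the slopes is unavoidable. Let $\sigma$ be the logistic function, and take $K=2$ and $\lambda_1=\lambda_2=1$ without confounding. Let $\alpha_1$ have success probability $\sigma(z+c_1)$, and let $\alpha_2$ have success probability $\sigma(z+c_2)$ or $\sigma(z+c_3)$ according as $\alpha_1=0$ or $1$, with distinct $c_i$. The identity
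\[
(e^{c'}-e^{c})\,\sigma(z+c)\sigma(z+c')=e^{c'}\sigma(z+c)-e^c\sigma(z+c')
\]
shows that the four profile probabilities form a basis of the span of $1$ and the three functions $\sigma(z+c_i)$. Exchanging $c_2$ and $c_3$ only changes this basis. If the $\mu_a$ are linearly independent and close to a common positive probability vector, the transformed $\mu_a'$ are again linearly independent probability vectors. The two models are then equivalent, although their effects $h_{21}$ have opposite signs.

In the EACDM the exogenous block has no covariate slope and is part of $W$. It can nevertheless be recovered through its effect on the endogenous block.

\begin{theorem}[Identifiability with Arbitrary Cross-Loadings]\label{thm:eacdm}
Consider the model \eqref{eq:probit} and \eqref{eq:logit} with unrestricted $Q$, and assume (C3), or (C3$'$) with $L=2^{K_2}$. Suppose that an item with at least four categories loads on an endogenous attribute $k$ for which the $2^{K_2}$ numbers $\gamma_k^\top w$ are distinct. Then $(K_1,K_2,\beta_0,Q,\Delta,\pi,b,\Lambda,\gamma)$ is identified up to permutations within the two blocks, among all such models with $K_1'\le K_1$ and $K_2'\le K_2$, if and only if $Q$ has no zero column.
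\end{theorem}

The competing models in Theorem~\ref{thm:eacdm} need only have the form \eqref{eq:probit} and \eqref{eq:logit}. The theorem separates measurement overlap from structural dependence with no pure items and no prespecified partition of the items. One four-category item that loads on all attributes is enough, whatever $K_1$ and $K_2$ are. In the block-diagonal model, one four-category item and one binary item are enough. Hence the counting condition (A1) of Huang et al. (2026), which would read $7\ge5\cdot2^{K_1+K_2}-1$ for this test, is not necessary for generic identifiability.

We now drop the logistic form and the bound on the confounder.

\begin{theorem}[Distribution-Free Identifiability]\label{thm:free}
Let $Z$ have support $\R^d$, let the rows of $\Lambda$ be nonzero and pairwise nonparallel, and consider models satisfying (C1) and (C2$'$). If a model with slope matrix $\Lambda$ is equivalent to one with $K'\le K$, then $K'=K$, and $\Lambda'=\Lambda$ after a relabeling and a positive rescaling of each equation. Call a quantity \emph{identified at $\Lambda$} if it then agrees in every such pair.
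\begin{enumerate}[label=(\alph*)]
\item Among models of order $r\ge1$, the functions $h_1,\dots,h_K$ are identified at $\Lambda$ if and only if every set of at most $r+2$ rows of $\Lambda$ is linearly independent.
\item Among models of order one, $h_{kl}$ is identified at $\Lambda$ if and only if the plane spanned by $\lambda_k$ and $\lambda_l$ contains no other row of $\Lambda$.
\end{enumerate}
The same conclusions hold within the subclass in which $\varepsilon=U+e$ as in (C2), but with $U$ possibly unbounded. In that subclass it suffices that the support of $Z$ contain an open set.
\end{theorem}

For main effects and $K\ge3$, the condition in (a) holds for almost every $\Lambda$ when $d\ge3$, and it never holds when $d\le2$. The counterexamples behind the necessity statements are acyclic and have smooth positive error densities, and they remain counterexamples when $\alpha$ is observed. They also apply with $d=1$ and any $K\ge3$ nonzero slopes. Boundedness of $U$ in Theorem~\ref{thm:one} therefore cannot be weakened to exponential tails.

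The proofs share one plan. Sending all indices but the $k$th to $\pm\infty$ fixes the other attributes at a pattern $a$ and leaves a single threshold equation, shifted by $h_k(a)$. Comparing patterns identifies $h_k$. For Theorem~\ref{thm:free}, the geometry of $\Lambda$ decides which patterns can be reached. For Theorem~\ref{thm:one}, a lifting argument shows that the observed line determines $f$ on all of $\R^K$, so that every pattern can be reached.

\section{Bayesian Analysis}\label{sec:bayes}

Although the proofs take limits, the resulting identification of the EACDM is regular. Consider independent observations of $(Y,Z)$, where $Z$ is bounded and its support contains an open set. Fix $(K_1,K_2)$. Call $Q$ \emph{admissible} if it has no zero column and some item with at least four categories loads on an endogenous attribute.

\begin{proposition}[Regular Inference]\label{prop:inf}
(a) For each admissible $Q$, the Fisher information for the remaining parameters is positive definite outside a closed set of Lebesgue measure zero. (b) Take any prior on the parameters, including $Q$, under which $(\Lambda,\gamma)$ has a density. The posterior is consistent, up to permutations within the blocks, at prior-almost every parameter whose $Q$ is admissible.
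\end{proposition}

Part (b) covers the spike-and-slab prior of Huang et al. (2026), with or without the block restriction. Their application has continuous covariates and four-category motor items, which is the setting of Theorem~\ref{thm:eacdm}.

\section{Discussion}\label{sec:disc}

The results have four limitations. First, they replace assumptions on the items by assumptions on the covariates, which must enter linearly, be independent of the confounder, and have no direct effect on the items. Theorem~\ref{thm:one} also depends on the logistic form. Second, identification does not imply precision. The information in a very short test may be small, and we prove no convergence rate when the confounder is nonparametric. Interaction parameters can have zero semiparametric information even with observed outcomes (Khan and Nekipelov, 2018). Third, the constants in (C3$'$) are crude, and we have not found the smallest set of slope relations that must be excluded. A binary covariate with equal slopes, as in the simulations of Huang et al. (2026), is not covered. Finally, necessity in Theorem~\ref{thm:free} concerns identification of all models with given slopes. Particular error distributions may be identified from fewer covariates.

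\appendix
\section*{Supplementary Material}
\section{Main proofs of identifiability}

Each $\varepsilon_k$ has no atoms, so $f$ is continuous. Equivalent models therefore satisfy $f(\Lambda z)=f'(\Lambda'z)$ on the whole support of $Z$. We allow $K'=0$, in which case $f'$ is constant.

\subsection{Limits of the response function}

Put $\bar\mu_a=\E\mu_{a,W}$. By (C1), $\bar\mu_{a^{k0}}\ne\bar\mu_{a^{k1}}$. Define
\[
f_{k,a}(s)=\bar\mu_{a^{k0}}+\E\big[D_k\mu_{a,W}\,1\{s+h_k(a)+\varepsilon_k>0\}\big].
\]

\begin{lemma}\label{lem:limit}
(i) If $t_l\to(2a_l-1)\infty$ for every $l$, then $f(t)\to\bar\mu_a$. (ii) If $t_k=s$ and $t_l\to(2a_l-1)\infty$ for every $l\ne k$, then $f(t)\to f_{k,a}(s)$. (iii) For every $t$, the limit of $f(nt)$ as $n\to\infty$ exists and depends only on which coordinates of $t$ are positive, zero and negative.
\end{lemma}

\begin{proof}
Fix $\varepsilon$. In (ii), the equations with $l\ne k$ eventually force $\alpha_l=a_l$. The system then has exactly one solution, in which $\alpha_k=1\{s+h_k(a)+\varepsilon_k>0\}$. In (i), the unique solution is eventually $a$. In (iii), the table $R(nt+\varepsilon)$ is eventually constant, with a value that depends on $t$ only through its signs. Dominated convergence gives all three claims.
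\end{proof}

For a matrix $A$ with rows $A_1,\dots,A_K$, let $T_k(A)$ be the set of $a\in\{0,1\}^K$ for which some vector $v$ has $A_kv=0$ and $(2a_l-1)A_lv>0$ for all $l\ne k$.

\begin{lemma}\label{lem:match}
Suppose that the first model satisfies (C1), that $f(Ax)=f'(A'x)$ for all $x$, and that the rows of $A$ are nonzero and pairwise nonparallel. Then $K'\ge K$. If $K'=K$, then after a relabeling $A_k'=c_kA_k$ with $c_k>0$, and
\[
f_{k,a}(s)=f'_{k,a}(c_ks)\qquad\text{for all }k,\ a\in T_k(A),\ s\in\R.
\]
\end{lemma}

\begin{proof}
Suppose that $A_k$ is parallel to no nonzero row of $A'$. Choose a point $x$ with $A_kx=0$ at which no other nonzero row of $A$ or $A'$ vanishes. Take nearby points $x_+$ and $x_-$ on the two sides of the hyperplane $A_kx=0$. By Lemma~\ref{lem:limit}, the limits of $f(nAx_\pm)$ are $\bar\mu_{a^{k1}}$ and $\bar\mu_{a^{k0}}$ for some $a$, while the two limits of $f'(nA'x_\pm)$ coincide. This is a contradiction.

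Every row of $A$ is thus parallel to a nonzero row of $A'$, and different rows of $A$ need different rows of $A'$. Hence $K'\ge K$. If $K'=K$, the correspondence is a bijection, and exchanging values makes each factor $c_k$ positive. Finally, let $v$ witness $a\in T_k(A)$, choose $x_0$ with $A_kx_0=s$, and apply Lemma~\ref{lem:limit}(ii) to both models along $x_0+nv$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Suppose that $\varepsilon=U+e$. Given $W$, the $k$th row of $R(t+\varepsilon)$ records which of finitely many intervals contains $e_k$. The probability of each table is therefore a product over $k$ of differences between terms of the form $0$, $1$ and $\sigma(t_k+U_k+h_k(a))$. Consequently,
\begin{equation}\label{eq:form}
f(t)=\sum_{i}\E\Big[v_i(W)\prod_{k=1}^K\sigma_{ik}\Big],\qquad \sigma_{ik}=1\ \text{ or }\ \sigma_{ik}=\sigma(t_k+U_k+h_k(a^{(ik)})),
\end{equation}
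where the sum is finite, the $a^{(ik)}$ are fixed patterns, and the vectors $v_i(W)$ are bounded. Since $\sigma$ is holomorphic and bounded on the strip $|\mathrm{Im}\,x|<\pi/2$, the function $f$ is real analytic on $\R^K$. This does not require $U$ to be bounded.

\begin{lemma}[Lifting]\label{lem:lift}
Under the hypotheses of Theorem~\ref{thm:one}, there is a linear subspace $\mathcal V\subset\R^K\times\R^{K'}$ that contains every point $(\Lambda z,\Lambda'z)$, projects onto $\R^K$, and satisfies $f(t)=f'(t')$ for all $(t,t')\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of $n\in\Z^{K+K'}$ that are orthogonal to $(\Lambda z,\Lambda'z)$ for every $z$. Under (C3$'$), retain only those with entries in $[-L,L]$. Put $\mathcal V=\mathcal R^\perp$.

\emph{Equality on $\mathcal V$ under (C3).} By analyticity, $f(\Lambda z)=f'(\Lambda'z)$ for all $z\in\R^d$. Choose $z_0$ outside countably many hyperplanes, so that the only integer vectors orthogonal to $\ell=(\Lambda z_0,\Lambda'z_0)$ are those in $\mathcal R$. Exchanging values of attributes, we may assume $\ell\ge0$. If $\ell_i=0$, then the $i$th basis vector lies in $\mathcal R$, and the $i$th coordinate vanishes on $\mathcal V$.

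Let $\mathcal O$ be the set of $x=(t,t')\in\mathcal V$ with $x_i<-C$ whenever $\ell_i>0$. It is open in $\mathcal V$ and contains $\tau\ell$ for all sufficiently negative $\tau$. Insert the expansion $\sigma(y)=\sum_{j\ge1}(-1)^{j-1}e^{jy}$, valid for $y<0$, into \eqref{eq:form}. Because $U$ and $U'$ are bounded, for large $C$ we obtain an absolutely convergent series
\begin{equation}\label{eq:series}
f(t)-f'(t')=\sum_nc_ne^{n^\top x},\qquad x\in\mathcal O,
\end{equation}
over nonnegative integer vectors $n$ supported on $\{i:\ell_i>0\}$. The series vanishes at $x=\tau\ell$, and only finitely many $n$ have $n^\top\ell$ below any given bound. It follows that
\begin{equation}\label{eq:group}
\sum_{n:\,n^\top\ell=\omega}c_n=0\qquad\text{for every }\omega,
\end{equation}
since otherwise the smallest $\omega$ with a nonzero sum would dominate as $\tau\to-\infty$. Two vectors $n$ in the same sum differ by an element of $\mathcal R$, so they have the same inner product with every $x\in\mathcal V$. Hence \eqref{eq:series} vanishes on $\mathcal O$. By analyticity, $f(t)=f'(t')$ on all of $\mathcal V$.

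\emph{Equality on $\mathcal V$ under (C3$'$).} Multiply $f(t)-f'(t')$ by the product of the factors $1+e^{t_k+c}$ and $1+e^{t'_k+c'}$, over all $k$ and all values $c$ of $U_k+h_k(a)$ and $c'$ of $U_k'+h_k'(a)$. By \eqref{eq:form}, the result is a finite sum $\sum_nc_ne^{n^\top x}$ over $n\in\{0,\dots,L\}^{K+K'}$. Put $\ell=(\Lambda,\Lambda')$. On the line $x=z\ell$, each coordinate of this sum has at most $(L+1)^{2K}$ terms and at least that many zeros. By Rolle's theorem, a nontrivial linear combination of $N$ distinct real exponentials has at most $N-1$ real zeros. So \eqref{eq:group} holds, and the sum vanishes on $\mathcal V$ as before.

\emph{Surjectivity.} If $\mathcal V$ does not project onto $\R^K$, the span of $\mathcal R$ contains a nonzero vector whose last $K'$ coordinates vanish. Choose a basis of this span from $\mathcal R$. The projections of the basis vectors to $\R^{K'}$ are then dependent. A minimal dependent subfamily has $s+1$ members, with $s\le K'\le K$. By Cramer's rule, it has a nontrivial dependence whose coefficients are signed $s\times s$ minors, the empty minor being $1$. The same combination of the basis vectors is a nonzero integer vector $(n,0)$ with $\sum_kn_k\lambda_k=0$. This contradicts (C3). Under (C3$'$) we have $|n_k|\le(s+1)\,s!\,L^{s}\cdot L\le(K+1)!\,L^{K+1}$, which is again a contradiction.
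\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma~\ref{lem:lift}, the matrices $B$ with $(t,Bt)\in\mathcal V$ for all $t$ form a nonempty affine space. Fix one of them, so that $f(t)=f'(Bt)$ on $\R^K$. Apply Lemma~\ref{lem:match} with $A=I_K$, for which $T_k(A)=\{0,1\}^K$. It gives $K'=K$ and, after a relabeling, $B=\mathrm{diag}(c_1,\dots,c_K)$ and $f_{k,a}(s)=f_{k,a}'(c_ks)$ for all $k$, $a$ and $s$.

Define the compactly supported vector measure
\[
\nu_{k,a}(I)=\E\big[D_k\mu_{a,W}\,1\{U_k+h_k(a)\in I\}\big],\qquad\text{so that}\qquad f_{k,a}(s)=\bar\mu_{a^{k0}}+\int\sigma(s+u)\,\nu_{k,a}(du).
\]
By (C1), some $\xi^\top\nu_{k,a}$ is a positive measure with the same null sets as the distribution of $U_k+h_k(a)$. Therefore
\begin{equation}\label{eq:supp}
\supp\nu_{k,a}=h_k(a)+\supp U_k,\qquad\int e^u\,\nu_{k,a}(du)\ne0,
\end{equation}
and the same holds in the second model. As $s\to-\infty$, the function $f_{k,a}(s)$ approaches its limit at the exact rate $e^s$, and $f_{k,a}'(c_ks)$ approaches its limit at the exact rate $e^{c_ks}$. Hence $c_k=1$, and $f=f'$.

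In the original labels, we have shown that every $B$ in the affine space is a signed permutation matrix. A finite affine space is a single point, so $\mathcal V$ is the graph of $B$. Thus $\Lambda'=B\Lambda$, which reads $\Lambda'=\Lambda$ after the relabeling.

The expansion of $f_{k,a}$ at $-\infty$ determines $\int e^{ju}\nu_{k,a}(du)$ for every $j\ge1$, and its limit at $+\infty$ determines the case $j=0$. Polynomials in $e^u$ are dense in the continuous functions on a compact interval, so $\nu_{k,a}=\nu_{k,a}'$. By \eqref{eq:supp},
\[
h_k(a)+\supp U_k=h_k'(a)+\supp U_k'.
\]
Taking $a=0$ gives $\supp U_k=\supp U_k'$. Comparing the minima of the two sides then gives $h_k=h_k'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eacdm}}

We use a special case of the variation-diminishing property of the normal density $\phi$.

\begin{lemma}\label{lem:tp}
Let $I$ and $I'$ be bounded intervals, and let $\rho,\rho'>0$. If $\rho\int_I\phi(m-y)\,dy=\rho'\int_{I'}\phi(m-y)\,dy$ for $m=0,1,2$, then $\rho1_I=\rho'1_{I'}$ almost everywhere.
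\end{lemma}

\begin{proof}
The step function $q=\rho1_I-\rho'1_{I'}$ has at most two sign changes. The hypothesis gives $\int q(y)e^{-y^2/2}P(e^y)\,dy=0$ for every polynomial $P$ of degree at most two. Choose a nonzero such $P$ with $q(y)P(e^y)\ge0$ almost everywhere. Then $q=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eacdm}]
\emph{Necessity.} If an endogenous attribute has a zero column, its structural coefficients do not affect $Y$. If an exogenous attribute has a zero column, exchanging its values gives an equivalent model. The exchange negates one entry of $\gamma_k$, for the attribute $k$ in the statement. That entry is nonzero, so the sum of the entries changes, and the new model is not a permutation of the old one.

\emph{Sufficiency.} Let item $j$ and attribute $k=1$ be those in the statement. In the second model, delete any endogenous attribute with a zero column. Both models now satisfy (C1) and (C2). By Theorem~\ref{thm:one}, $K_1'=K_1$, nothing was deleted, and $\Lambda'=\Lambda$ and $f'=f$ after a relabeling. This relabeling is a permutation, because in both models the mean of $\sum_iY_i$ under $\bar\mu_a$ is strictly increasing in each $a_k$.

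\emph{Step 1. Separate the exogenous profiles.} Put $c_k(w)=b_k+\gamma_k^\top w$ and $p_k=\sigma(t_k+c_k(w))$. As a function of $t_1$, $f$ is a linear combination of $1$ and the functions $\sigma(t_1+c_1(w))$. The constant function and distinct translates of $\sigma$ are linearly independent, since they have distinct poles as functions of $e^{t_1}$. The coefficient of $\sigma(t_1+c_1(w))$ is
\[
g_w(t_2,\dots,t_{K_1})=\pi_w\sum_{a_2,\dots,a_{K_1}}D_1\mu_{a,w}\prod_{k\ge2}p_k^{a_k}(1-p_k)^{1-a_k},
\]
which is nonzero because $\delta_{j1}>0$. Hence $c_1'$ takes all $2^{K_2}$ values of $c_1$. It follows that $K_2'=K_2$ and that $c_1'$ is injective with the same range as $c_1$.

This range determines the coefficients up to order and exchanges of values. Indeed, after exchanges that make all coefficients positive, the intercept is the minimum of the range. Subtract it. The coefficients are then found in increasing order, each being the smallest value that is not a subset sum of those already found. We may therefore permute and exchange the exogenous attributes of the second model so that $c_1'=c_1$, allowing for now that an exchange negates a column of $\Delta'$. Then $g_w=g_w'$ for every $w$.

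\emph{Step 2. Recover the measurement model.} Letting $t_2,\dots,t_{K_1}$ tend to $\pm\infty$ gives
\begin{equation}\label{eq:diff}
\pi_wD_1\mu_{a,w}=\pi_w'D_1\mu'_{a,w}\qquad\text{for all }a,w.
\end{equation}
Let $x=\beta_{j0}+\delta_j^\top(a^{10},w)$, where $a^{10}$ is $a$ with its first coordinate set to zero. Summing \eqref{eq:diff} over the patterns with $y_j\le m$ yields
\[
\pi_w\int_x^{x+\delta_{j1}}\phi(m-y)\,dy=\pi_w'\int_{x'}^{x'+\delta_{j1}'}\phi(m-y)\,dy,\qquad m=0,1,2.
\]
By Lemma~\ref{lem:tp}, $\pi_w=\pi_w'$, $x=x'$ and $\delta_{j1}=\delta_{j1}'$.

Let $\theta_i^0$ and $\theta_i^1$ be the distributions of item $i$ at $(a,w)$ with $a_1$ set to $0$ and $1$. For $i\ne j$, the $(j,i)$ margin of \eqref{eq:diff} is
\[
\theta_j^1\otimes\theta_i^1-\theta_j^0\otimes\theta_i^0=\theta_j^1\otimes\theta_i'^{\,1}-\theta_j^0\otimes\theta_i'^{\,0}.
\]
The distinct probability vectors $\theta_j^0$ and $\theta_j^1$ are linearly independent, so item $i$ has the same distributions in both models. Inverting $\Phi$ gives $\beta_0'=\beta_0$ and $\Delta'=\Delta$. Every column of $\Delta$ is nonnegative and nonzero, so no exchange occurred in Step 1.

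\emph{Step 3. Recover the other structural equations.} Fix $k\ge2$ and let $t_l\to-\infty$ for $l\notin\{1,k\}$. Then
\[
g_w/\pi_w\to D_1\mu_{0,w}+\sigma(t_k+c_k(w))\,D_kD_1\mu_{0,w}.
\]
We claim that $D_kD_1\mu_{0,w}\ne0$. If $\delta_{jk}>0$, its $j$th margin is nonzero by Lemma~\ref{lem:tp}, applied to $[x,x+\delta_{j1}]$ and its translate by $\delta_{jk}$. If $\delta_{jk}=0$, choose an item $i$ with $\delta_{ik}>0$. The $(j,i)$ margin is then $\theta_j^1\otimes D_k\theta_i^1-\theta_j^0\otimes D_k\theta_i^0$, which is nonzero. Since $g_w=g_w'$, we get $c_k(w)=c_k'(w)$ for every $w$. Thus $b'=b$ and $\gamma'=\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\begin{proof}[Proof of sufficiency]
We have $f(\Lambda z)=f'(\Lambda'z)$ on $\R^d$. In the subclass with $\varepsilon=U+e$, this follows from equality on an open set by the analyticity of \eqref{eq:form}. Lemma~\ref{lem:match} with $A=\Lambda$ gives $K'=K$ and, after relabeling and rescaling, $\Lambda'=\Lambda$. Let $G_k$ be the distribution function of $-\varepsilon_k$. For $a\in T_k(\Lambda)$ and all $s$, the same lemma gives
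\[
\mu_{a^{k0}}+G_k(s+h_k(a))\,D_k\mu_a=\mu'_{a^{k0}}+G'_k(s+h'_k(a))\,D_k\mu'_a.
\]
Letting $s\to\pm\infty$ shows that the vectors on the two sides agree. As $D_k\mu_a\ne0$, it follows that $G_k(s+h_k(a))=G_k'(s+h_k'(a))$ for all $s$. No distribution function is invariant under a nonzero shift, so $h_k-h_k'$ is constant on $T_k(\Lambda)$.

Let $S$ be a set of attributes not containing $k$. Suppose that the rows indexed by $S\cup\{k\}$ are independent and that their span contains no other row. Choose $v$ orthogonal to these rows and to no others. Adding a small vector orthogonal to $\lambda_k$, we can prescribe the signs of $\lambda_l^\top v$ for $l\in S$ without changing the other signs. Thus $T_k(\Lambda)$ contains a subcube in which the coordinates in $S$ are free.

For (b), take $S=\{l\}$. The difference of $h_k-h_k'$ along this subcube is $h_{kl}-h_{kl}'$, which must be zero. For (a), suppose that $h_k-h_k'\ne0$. This polynomial vanishes at $0$, so a monomial of highest degree in it is indexed by a set $S$ with $1\le|S|\le r$. The hypothesis on $\Lambda$ provides a subcube for $S$. The alternating sum of $h_k-h_k'$ over the subcube equals the coefficient of the monomial. It is also zero, because $h_k-h_k'$ is constant there. This is a contradiction.
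\end{proof}

Necessity rests on the following construction, which does not require nonparallel rows.

\begin{lemma}\label{lem:counter}
Suppose that $\lambda_k=\sum_{l\in S}\rho_l\lambda_l$, where $k\notin S$, $|S|=p\ge2$ and every $\rho_l\ne0$. There is a family of acyclic models of order $p-1$ with slope matrix $\Lambda$, indexed by $c$ in an interval around zero, in which the distribution of $\alpha$ given $Z$ does not depend on $c$, while $h_k$ takes a different value for each $c$. If $p=2$, both coefficients $h_{kl}$, $l\in S$, vary with $c$. In every member $\varepsilon=U+e$, where $U$ has a smooth positive density with exponential tails.
\end{lemma}

\begin{proof}
Relabel so that $S=\{1,\dots,p\}$, $k=p+1$ and every $\rho_l>0$. Set $h_l=0$ for $l\ne k$. Give the attributes beyond $p+1$ fixed independent errors of the stated form; they play no further role. For $a\in\{0,1\}^p$ and $|c|\le1/2$, let attribute $k$ have the structural function
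\[
h^c(a)=\sum_{l=1}^p2^la_l+c\,q(a),\qquad q(a)=\prod_{l=1}^pa_l-(-1)^p\prod_{l=1}^p(1-a_l),
\]
with the constant $h^c(0)$ absorbed into the intercept. The terms of degree $p$ in $q$ cancel. The function $q$ is nonconstant and vanishes except at the all-zero and all-one patterns. For $p=2$ it equals $a_1+a_2-1$. The $2^p$ values $h^c(a)$ are at least $1$ apart.

\emph{The base density.} For $c=0$, let $-(\varepsilon_1,\dots,\varepsilon_{p+1})$ have the density
\[
g(y,x)=C_0\,\sech\{\eta_2(x-\rho^\top y)\}\prod_{l=1}^p\sech(\eta_1y_l),\qquad(y,x)\in\R^p\times\R,
\]
where $0<\eta_1<\eta_2\min_l\rho_l$. Let $\Omega_b$ be the set of $\zeta\in\mathbb C^{p+1}$ whose coordinates have imaginary parts at most $b$ in absolute value. We have $\cosh(u+iv)/\cosh u=\cos v+i\tanh u\sin v$, which tends to $1$ uniformly in $u$ as $v\to0$. We can therefore take $\eta_1$ and $\eta_2$ so small that $2\pi\eta_1\le\pi/4$, that $g$ is holomorphic near $\Omega_{2\pi}$, and that
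\begin{equation}\label{eq:g}
|g(\zeta)-g(\mathrm{Re}\,\zeta)|\le\tfrac12\,g(\mathrm{Re}\,\zeta)\qquad\text{on }\Omega_{2\pi}.
\end{equation}
Below, $C$ denotes constants that do not depend on $c$.

\emph{The discrepancy.} When the first $p$ indices equal $y$, the $k$th index equals $\rho^\top y$. Let $O_a(y)$ be the orthant of points $y'$ with $y_l'<y_l$ if $a_l=1$ and $y_l'>y_l$ if $a_l=0$. Under an error density $\tilde g$ and the function $h^c$,
\begin{equation}\label{eq:cell}
P\{(\alpha_1,\dots,\alpha_p)=a,\ \alpha_k=1\mid Z\}=\int_{O_a(y)}\int_{-\infty}^{\rho^\top y+h^c(a)}\tilde g(y',x')\,dx'\,dy'.
\end{equation}
Let $\Psi_a(y)$ be the value of \eqref{eq:cell} for $(g,h^0)$ minus its value for $(g,h^c)$. It is zero unless $a$ is the all-one or the all-zero pattern. For these two patterns, with upper and lower signs respectively,
\[
\Psi_a(y)=C_0\int_{(0,\infty)^p}\int_{h^c(a)}^{h^0(a)}\sech\{\eta_2(s\pm\rho^\top v)\}\prod_{l=1}^p\sech\{\eta_1(y_l\mp v_l)\}\,ds\,dv.
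\]
The first factor is at most $Ce^{-\eta_2\rho^\top v}$. For $|\mathrm{Im}\,y_l|\le2\pi$, the $l$th factor of the product has modulus at most $\sqrt2\,e^{\eta_1v_l}\sech(\eta_1\mathrm{Re}\,y_l)$. Since $\eta_1<\eta_2\rho_l$, the function $\Psi_a$ extends holomorphically to this region, with
\[
|\Psi_a(y)|\le C|c|\prod_{l=1}^p\sech(\eta_1\mathrm{Re}\,y_l).
\]

\emph{The correction.} Define
\[
\chi_a(s)=e^{-\{s-h^c(a)\}^2}\prod_{a'\ne a}\frac{s-h^c(a')}{h^c(a)-h^c(a')},\qquad
H(y,x)=\sum_a(-1)^{p-|a|}\,\Psi_a(y)\,\chi_a(x-\rho^\top y),
\]
where $|a|=\sum_la_l$. On any fixed horizontal strip, $|\chi_a(s)|\le C\sech(\eta_2\mathrm{Re}\,s)$. Hence $|H(\zeta)|\le C|c|\,g(\mathrm{Re}\,\zeta)$ on $\Omega_{2\pi}$. A bounded real shift changes $g$ by at most a constant factor. Cauchy's estimates therefore give the same bound on $\Omega_{3\pi/2}$ for all partial derivatives of $H$ of order at most $p+1$. In particular, these derivatives decay exponentially. Put
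\[
g_c=g+\partial_{y_1}\cdots\partial_{y_p}\partial_xH.
\]
For small $|c|$ this function is positive on $\R^{p+1}$. The added term integrates to zero in $x$, so $g_c$ is a density with the same $y$-margin as $g$. The distribution of $(\alpha_1,\dots,\alpha_p)$ given $Z$ is thus unchanged. The added term contributes
\[
(-1)^{p-|a|}H\{y,\rho^\top y+h^c(a)\}=\Psi_a(y)
\]
to \eqref{eq:cell}. Hence $(g_c,h^c)$ and $(g,h^0)$ give the same distribution of $\alpha$ for every value of $Z$.

\emph{The logistic representation.} For $\zeta\in\R^{p+1}$, let
\[
u_c(\zeta)=(2\pi)^{-p-1}\int_{[-\pi,\pi]^{p+1}}g_c(\zeta+iv)\,dv.
\]
This function is real by the symmetry $v\mapsto-v$. By \eqref{eq:g}, $|u_c-g|\le(1/2+C|c|)g$, so $u_c$ is positive with exponential tails when $|c|$ is small. Shifting contours shows that the Fourier transform of $u_c$ is that of $g_c$ multiplied by $\prod_l\sinh(\pi\omega_l)/(\pi\omega_l)$. The standard logistic distribution has characteristic function $\pi\omega/\sinh(\pi\omega)$. Thus $u_c$ is a density whose convolution with independent logistic densities is $g_c$. Let $-(U_1,\dots,U_{p+1})$ have density $u_c$.
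\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:free}]
If the condition in (a) fails, there is a minimal dependent set of $p+1\le r+2$ rows. Here $p\ge2$, because the rows are nonzero and pairwise nonparallel. Lemma~\ref{lem:counter} applies and gives models of order $p-1\le r$. If the condition in (b) fails through a row $\lambda_m$, then $\lambda_k=\rho_l\lambda_l+\rho_m\lambda_m$ with both coefficients nonzero, and the lemma applies with $p=2$. In either case, equip all members of the family with the same vectors $\mu_a$ satisfying (C1). The members are equivalent, they have the same slope matrix, and they differ in the quantity concerned.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inf}}

\begin{proof}
For admissible $Q$, the hypotheses of Theorem~\ref{thm:eacdm} hold outside a Lebesgue null set of $(\Lambda,\gamma)$.

(a) The free parameter $\vartheta$ ranges over a connected open subset of some $\R^N$. The probabilities $P_\vartheta(y\mid z)$ are positive and analytic in $(\vartheta,z)$. The information is positive definite exactly when their gradients in $\vartheta$, over all $y$ and all $z$ in the support, span $\R^N$. Suppose that the dimension of this span has maximum $N_0<N$. At a point attaining the maximum, choose $N_0$ probabilities with independent gradients. Nearby, all other gradients lie in the span of these, so every $P_\vartheta(y\mid z)$ is constant along their local level sets. These level sets have positive dimension. Identifiability up to finitely many permutations then fails on an open set, contrary to Theorem~\ref{thm:eacdm}. Hence some $N\times N$ determinant of gradients is a nonzero analytic function of $\vartheta$, and its zero set is closed and null.

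(b) Let $\Theta_0$ be the Borel set of parameters that satisfy the hypotheses of Theorem~\ref{thm:eacdm} and have no zero column in $Q$. For $\vartheta\in\Theta_0$, let $\psi(\vartheta)$ be the lexicographically smallest blockwise permutation of $\vartheta$. Outside $\Theta_0$, let $\psi$ take one extra value. By Theorem~\ref{thm:eacdm}, $\psi(\vartheta)$ is a function of the distribution of $(Y,Z)$. This function is Borel, since an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. The distribution is almost surely the limit of the empirical distributions, so $\psi(\vartheta)$ is almost surely a measurable function of the infinite sample. As in Doob (1949), martingale convergence applied to a countable base of open sets shows that the posterior of $\psi$ concentrates at its true value for prior-almost every $\vartheta$.
\end{proof}

\section*{References}
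\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.
\item Bohr, H. (1913). \"Uber die Bedeutung der Potenzreihen unendlich vieler Variabeln in der Theorie der Dirichletschen Reihen. \emph{Nachrichten von der Gesellschaft der Wissenschaften zu G\"ottingen}, 441--488.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\item Culpepper, S. A. (2019). An exploratory diagnostic model for ordinal responses with binary attributes: identifiability and estimation. \emph{Psychometrika} 84, 921--940.
\item Deng, Y., Shuai, K. and Luo, S. (2026). Bidirectional causal inference for binary outcomes in the presence of unmeasured confounding. arXiv:2601.17695.
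\item Dolgikh, S. and Potanin, B. (2026). Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.
\item Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.
\item Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana} 10, 507--555.
\item Fox, J. T. and Lazzati, N. (2017). A note on identification of discrete choice models for bundles and binary games. \emph{Quantitative Economics} 8, 1021--1036.
\item Gu, Y. (2025). Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. \emph{Bernoulli}; arXiv:2203.04403.
\item Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statistica Sinica} 31, 449--472.
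\item Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{Journal of Econometrics} 87, 239--269.
\item Huang, G.-H. and Bandeen-Roche, K. (2004). Building an identifiable latent class model with covariate effects on underlying and measured variables. \emph{Psychometrika} 69, 5--32.
\item Huang, Z., Ouyang, J. and Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.
\item Khan, S. and Nekipelov, D. (2018). Information structure and statistical information in discrete response models. \emph{Quantitative Economics} 9, 995--1017.
\item Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
\item Ni, Y. (2026). Instrumental-variable causal representation learning with correlated disturbances. arXiv:2612.16087.
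\item Ouyang, J. and Xu, G. (2022). Identifiability of latent class models with covariates. \emph{Psychometrika} 87, 1343--1360.
\item Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 589--593.
\item Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies} 70, 147--165.
\item Vla\v{c}i\'c, V. and B\"olcskei, H. (2022). Neural network identifiability for a family of sigmoidal nonlinearities. \emph{Constructive Approximation} 55, 173--224.
\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. \emph{Annals of Statistics} 45, 675--707.
\item Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.
\end{list}

\end{document}
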